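# Interpolation matches every finite-dimensional family of sub-additive cuts on random rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük (2006) compared mixed-integer rounding (MIR) inequalities with the cuts obtained by interpolating facets of cyclic group polyhedra. We show that on pure integer rows with $k$ independent columns, uniform modulo 1, each of these two classes is the best of its kind up to a polynomial increase in size. Fix the right-hand side, an objective, an error probability, and a family of cut-generating functions on any number of rows, all before the columns are drawn. If the family has $K$ members, then the first $O(k^5K\log(2kK))$ scaled MIR inequalities of one row give a bound that is at least as good. If it consists of non-negative sub-additive functions spanning a space of dimension $d$, then so does interpolation on one row from a cyclic group of order polynomial in $k$ and $d$.

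When the $j$th cost grows like $j$ and there are enough columns, we find the exact asymptotics. The best $K$ functions give a bound of about $2.63\log K$. Interpolation from order $n$ gives $\frac{3}{2\pi^2}\log^2 n$, and the best sub-additive family of dimension $n$ gives twice this. For the same costs and random rows with prime denominator $N$, the MIR based facets together close a vanishing fraction of the integrality gap, while interpolation from order $N^\gamma$, $0<\gamma<1$, closes a fraction tending to $\gamma^2$.

## 1 Introduction

For integers $n>r>0$, the master cyclic group polyhedron of Gomory [15] is

$$P(n,r)=conv\Big\{w\in Z_+^{n-1}:\ \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\}.$$

Gomory and Johnson [16] showed that linear interpolation of the coefficients of a facet gives a sub-additive function $h$. Following [9], we call $h$ a *template function*. It yields the cutting plane $\sum_j h(a_j)x_j\ge h(b)$ for the set

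$$Y=\Big\{x\in Z_+^k:\ \sum_{j=1}^k a_jx_j\equiv b \pmod 1\Big\} \tag{1}$$

defined by a row of a simplex tableau.

There are exponentially many facets to choose from. Gomory, Johnson and Evans [17] proposed selecting a few in advance by a shooting experiment. Dash and Günlük [9] compared the resulting cuts with scaled MIR inequalities [7] and two-step MIR inequalities [8]. They proved that if $nb\notin Z$ and $a_j$ is uniform modulo 1, then the coefficient of the Gomory mixed-integer cut (GMIC) is more often better than worse when compared with that of a template inequality. For several frequently hit facets they found an MIR based inequality that dominates the template inequality outright. They concluded that interpolation is unlikely to be effective.

These results compare one inequality with another, and they leave two questions about the bounds given by whole families. Can a better choice of functions, perhaps using several rows, beat the MIR inequalities? And how strong is interpolation if one optimizes over all facets of $P(n,r)$, which takes only a linear program of size polynomial in $n$?

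In this paper we answer both questions for columns that are independent and uniform modulo 1. The competing family and the objective are arbitrary, but they are fixed before the columns are drawn. Our main results are the following.

- Any $K$ valid functions, on any number of rows, are matched by a nearly linear number (in $K$) of scaled MIR inequalities from one row. The overhead in $k$ is polynomial (Theorem 8). Thus no advance selection of facets can do much better than scaling the GMIC.
- Any family of non-negative sub-additive functions of linear dimension $d$, on any number of rows, is matched by the template inequalities of one row. The order of the group is polynomial in $k$ and $d$ (Theorem 12). The family may be infinite, and the constraints that describe it may be arbitrarily complicated.
- Matching interpolation of polynomial order can take exponentially many fixed functions (Proposition 13). For linearly growing costs we determine the leading terms of the bounds (Theorems 14 and 16).

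In this model, therefore, the conclusion of [9] is correct in great generality for facets selected in advance. It is reversed when the facets are selected by optimization.

The earlier work closest to ours, apart from [9], is that of Basu, Conforti, Di Summa and Zambelli [2]. They applied sumset inequalities to the level sets of minimal functions and proved that the GMIC cuts off the largest volume in the infinite group model. Our Lemma 4 is a variant of their argument. Probabilistic comparisons of split cuts with two-row cuts appear in [3, 11], and Aliev and Letchford [1] study the choice of the scaling parameter for random data. Fischetti and Saturni [13] computed the bounds given by all template inequalities of a given order on benchmark instances; related experiments are in [10]. Cheng and Basu [6] study how to learn a cut-generating function from sample instances. Theorem 12 is similar in spirit to the optimality of Sherali–Adams relaxations for constraint satisfaction [5], although the proofs are unrelated.

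The rest of this section sets up the model. Section 2 treats finite families and Section 3 treats finite-dimensional ones. Section 4 compares the two classes and extends the results to rational data.

### 1.1 Valid inequalities based on functions

We allow $m\ge1$ rows in (1), so $a_j$ and $b$ lie in the torus $G=(R/Z)^m$. We assume that the first coordinate of $b$ is not zero. Let $\mu$ be the uniform probability measure on $G$. We write $ax=\sum_j a_jx_j$ for integral $x$, and $h(a)=(h(a_1),\dots,h(a_k))$. Logarithms are natural.

Every function used to generate a cut is assumed to be Borel measurable, with finite non-negative values. Such a function is *valid* if $\sum_i h(v_i)\ge1$ whenever $v_1+\dots+v_p=b$, and its inequality is $h(a)\cdot x\ge1$. It is *sub-additive* if $h(u+v)\le h(u)+h(v)$ for all $u,v$, and its inequality is $h(a)\cdot x\ge h(b)$. The *dimension* of a family of functions is the dimension of its linear span.

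MIR and template inequalities will always come from the first row. When we discuss them, $a_j$ and $b$ denote the entries of that row, and $\|v\|$ is the distance from $v$ to the nearest integer.

Let $t$ be a positive integer such that the fractional part $\beta$ of $tb$ is not zero. The *$t$-scaled MIR function* is

$$f^{t,b}(v)=\min\Big\{\frac{u}{\beta},\ \frac{1-u}{1-\beta}\Big\},\qquad u=tv-\lfloor tv\rfloor. \tag{2}$$

It is valid, and $t=1$ gives the GMIC. The values of $u$ for which (2) lies in a given sub-interval of $[0,1]$ form two arcs, whose total length is the length of that interval. In particular $f^{t,b}(v)$ is uniform on $[0,1]$ when $v$ is uniform, as noted in [9].

**Theorem 1 (Gomory [15], Gomory and Johnson [16])** *The non-trivial facets of $P(n,r)$ are the inequalities $\sum_i\eta_iw_i\ge1$ for which $\eta$ is an extreme point of the polytope*

$$\eta\ge0,\qquad \eta_0=0,\qquad \eta_i+\eta_j\ge\eta_{i+j},\qquad \eta_i+\eta_{r-i}=1\qquad (i,j\in Z/nZ). \tag{3}$$

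*For each such $\eta$, the function on $R/Z$ that equals $\eta_i$ at $i/n$ and is linear between these points is sub-additive.*

The *template inequalities of order $n$* are the inequalities of these functions, for all $r$ and all non-trivial facets.

### 1.2 Comparing families on random rows

Until Section 4.2, the columns $a_1,\dots,a_k$ are independent and uniform on $G$. With real data $Y$ is almost surely empty, but the cuts and their bounds are well defined. Section 4.2 gives the corresponding results for a rational row, where there is a finite integer optimum to compare with.

**Definition 2** *A family $\mathcal F$* matches *a family $\mathcal H$* with error $\delta$ *if, for every convex set $C\subseteq R^k_+$, at least one of the following holds.*

*(i) There is a point of $C$ which, with probability at least $1-\delta$, satisfies all inequalities from $\mathcal H$.*

*(ii) With probability at least $1-\delta$, no point of $C$ satisfies all inequalities from $\mathcal F$.*

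Fix a cost vector $c$ and a convex set $X\subseteq R_+^k$, which may represent further constraints. Let $z(\mathcal H)$ be the infimum of $c\cdot x$ over the points of $X$ that satisfy all inequalities from $\mathcal H$.

**Lemma 3** *If $\mathcal F$ matches $\mathcal H$ with error $\delta$, then for every fixed $c$ and $X$ we have $z(\mathcal F)\ge z(\mathcal H)$ with probability at least $1-2\delta$.*

**Proof.** Let $z^*$ be the infimum of the numbers $z$ for which (i) holds with $C=\{x\in X: c\cdot x\le z\}$. Then $\mathcal P(z(\mathcal H)\le z)\ge1-\delta$ for $z>z^*$, and $\mathcal P(z(\mathcal F)\ge z)\ge 1-\delta$ for $z<z^*$. Let $z$ tend to $z^*$ in both statements. ∎

We will use the minimax theorem [22] in the following form. If $C$ is convex, $D$ is non-empty, convex and compact, and every $x\in C$ has some $y\in D$ with $x\cdot y\le1$, then a single $y\in D$ works for all $x\in C$.

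## 2 Finite families and scaled MIR inequalities

Let $U=(U_1,\dots,U_k)$ be uniform on $[0,1]^k$. The coefficient vector of each scaled MIR inequality has the distribution of $U$. We first show that no valid function has a more favorable distribution.

### 2.1 The distribution of cut coefficients

We use Kneser's theorem [19]: non-empty compact sets $B_1,B_2\subseteq G$ satisfy $\mu(B_1+B_2)\ge\min\{1,\mu(B_1)+\mu(B_2)\}$. We write $s_+=\max\{s,0\}$.

**Lemma 4** *If $h$ is valid, $x\in R^k_+$ and $s\in R$, then*

$$E\,(s-h(a)\cdot x)_+\le E\,(s-U\cdot x)_+\qquad\text{and}\qquad E\,e^{-h(a)\cdot x}\le E\,e^{-U\cdot x}.$$

**Proof.** Let $F(s)=\mu\{v:h(v)<s\}$. We claim that

$$\sum_{i=1}^pF(s_i)\le1\quad\text{whenever } s_i\ge0 \text{ and } \sum_{i=1}^p s_i\le1. \tag{4}$$

Suppose not, and drop the terms with $F(s_i)=0$. Choose compact sets $B_i\subseteq\{h<s_i\}$ of positive measure with $\sum_i\mu(B_i)>1$. By Kneser's theorem, the measures of $B_1+\dots+B_{p-1}$ and $b-B_p$ add up to more than 1, so these sets meet. Then $b=\sum_i v_i$ with $\sum_i h(v_i)<1$, which contradicts validity.

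Property (4) says that $F$ is a dual feasible function in the sense of bin packing [21]. Put $\Delta(s)=\int_0^s(F(u)-u)\,du$. We show that $\Delta(s)\le0$ for $0<s\le1$. Write $1=qs+s'$ with $q\ge1$ integral and $0\le s'<s$.

Apply (4) to $q$ copies of the pair $(u,s-u)$ and one pair $(u',s'-u')$. These numbers add up to 1. Averaging over $u\in[0,s]$ and $u'\in[0,s']$ gives

$$q\,\frac{\Delta(s)}{s}+\frac{\Delta(s')}{s'}\le0,$$

where the second term is omitted if $s'=0$. Next use $q-1$ copies of $(u,s-u)$ and one pair $(u',s+s'-u')$ with $u'\in[s',s]$. This gives

$$(q-1)\frac{\Delta(s)}{s}+\frac{\Delta(s)-\Delta(s')}{s-s'}\le0 .$$

If $\Delta(s)>0$, the first inequality forces $s'>0$ and $\Delta(s')<0$, and then the second fails. Hence $\Delta(s)\le0$.

As $F\le1$, it follows that $E(s-h(a_j))_+\le E(s-U_j)_+$ for all real $s$. Replacing the $h(a_j)$ by the $U_j$ one at a time, while conditioning on the other coordinates, proves the first assertion. The second follows from $e^{-u}=\int_R(s-u)_+e^{-s}ds$. ∎

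For a single cut, the lemma already compares the GMIC with every valid function. Part (i) below uses a known method of comparing tails; see [4].

**Corollary 5** *Let $h$ be valid.*

*(i) The probability that $h$ cuts off a given point $x\ge0$ is at most $e$ times the probability that the GMIC does.*

*(ii) Let $X=R^k_+$. Let the costs be independent of each other and of the columns, with non-increasing densities on $(0,\infty)$. Then the bound given by the GMIC stochastically dominates the bound given by $h$.*

**Proof.** (i) We may assume that $p=\mathcal P(U\cdot x<1)<1$. The distribution function of $U\cdot x$ is log-concave, so its value at $u$ is at most $pe^{\lambda(u-1)}$ for some $\lambda>0$ and all $u$. By Lemma 4,

$$\mathcal P(h(a)\cdot x<1)\le\lambda\,E(1+1/\lambda-U\cdot x)_+\le\lambda\int_{-\infty}^{1+1/\lambda}pe^{\lambda(u-1)}du=ep.$$

(ii) The bound given by $h$ exceeds $z>0$ with probability $\prod_jE\,F(c_j/z)$. Each $c_j/z$ is a mixture of uniform distributions on intervals $[0,s]$. Moreover $\int_0^sF\le\int_0^s\min\{u,1\}\,du$, with equality for the GMIC. ∎

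### 2.2 Matching a finite family

For $0<\theta<1$, let $D_\theta$ be the set of means of the probability densities on $[0,1]^k$ that are bounded by $1/\theta$. This is a zonoid trimmed region [20], and it is convex and compact. Every $y\in D_\theta$ has $y_j\ge\theta/2$ for all $j$.

The next two propositions show that the deterministic inequalities $y\cdot x\ge1$, $y\in D_\theta$, describe what roughly $1/\theta$ cuts can achieve.

**Proposition 6** *If $x\ge0$ satisfies $y\cdot x\ge1$ for all $y\in D_\theta$, then $\mathcal P(h(a)\cdot x<1)\le\theta$ for every valid $h$.*

**Proof.** Choose $s$ with $\mathcal P(U\cdot x\le s)=\theta$, and let $y$ be the mean of $U$ on this event. Then $y\in D_\theta$, and

$$0<E(s-U\cdot x)_+=\theta(s-y\cdot x)\le\theta(s-1).$$

By Lemma 4, $(s-1)\,\mathcal P(h(a)\cdot x<1)\le E(s-h(a)\cdot x)_+\le\theta(s-1)$. ∎

**Proposition 7** *There is an absolute constant $A_0$ with the following property. Let $y\in D_\theta$, $0<\varepsilon\le1/10$, $0<\delta<1$ and $p=\lceil18k^2/(\varepsilon^3\theta\delta)\rceil$. With probability at least $1-\delta$, some convex combination of the vectors $f^{t,b}(a)$ with $t\le A_0p\log p$ is at most $(1+7\varepsilon)y$ in every coordinate.*

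**Proof.** At most one prime $t$ has $tb\in Z$. By Chebyshev's estimate for primes, we can therefore choose $p$ primes $t$ between $p$ and $A_0p\log p$ with $tb\notin Z$. For these primes put $U^t=f^{t,b}(a)$. Let $\ell=\lceil1/(\varepsilon\theta)\rceil$, and divide $[0,1]^k$ into $\ell^k$ equal cubes, which we call cells.

We first show that the cells containing the $U^t$ are nearly pairwise independent. Let $s\ne t$ be two of the primes. Given $sa_j$ modulo 1, the point $ta_j$ is uniform on a coset of $\frac1sZ/Z$. Two arcs of total length $1/\ell$ contain at most $s/\ell+2$ points of that coset. So, given $U^s_j$, the probability that $U^t_j$ lies in a specified interval of length $1/\ell$ is at most $(1+2\ell/p)/\ell$.

The columns are independent and $2k\ell/p\le1$. Hence every function $\psi\ge0$ that is constant on cells satisfies

$$E\,\psi(U^s)\psi(U^t)\le\Big(1+\frac{2\ell}p\Big)^k(E\psi(U))^2\le\Big(1+\frac{8k}{\varepsilon\theta p}\Big)(E\psi(U))^2. \tag{5}$$

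We now construct the weights of the convex combination. Take a density bounded by $1/\theta$ with mean $y$, and average it over each cell to obtain a density $w$. Let $u^+$ be the upper corner of the cell containing $u$, and put $y'=E\,w(U)U^+$. Then

$$y'_j\le y_j+\varepsilon\theta\le(1+2\varepsilon)y_j.$$

Let $\psi_0(u)=w(u)$ if $u_j^+\le ky'_j/\varepsilon$ for all $j$, and let $\psi_0(u)=0$ otherwise. Markov's inequality gives $E\psi_0(U)\ge1-\varepsilon$. For $j=1,\dots,k$ put $\psi_j(u)=\psi_0(u)u_j^+/y'_j$.

Each of $\psi_0,\dots,\psi_k$ has mean at most 1 and is bounded by $k/(\varepsilon\theta)$. By (5), each average $\frac1p\sum_t\psi_j(U^t)$ has variance at most $9k/(\varepsilon\theta p)$. Thus all $k+1$ averages are within $\varepsilon$ of their means, except with probability at most $18k^2/(\varepsilon^3\theta p)\le\delta$. In that case

$$\frac{\sum_t\psi_0(U^t)U^t_j}{\sum_t\psi_0(U^t)}\le\frac{1+\varepsilon}{1-2\varepsilon}\,y'_j\le(1+7\varepsilon)y_j\qquad\text{for all } j.\qquad ∎$$

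**Theorem 8** *There is an absolute constant $A$ with the following property. Let $\mathcal H$ be a family of $K$ valid functions on $G$, let $0<\delta\le1/2$, and let*

$$T\ \ge\ A\,k^5\,\delta^{-2}\,K\log(kK/\delta).$$

*Then the $t$-scaled MIR inequalities of the first row with $t\le T$ match $\mathcal H$ with error $\delta$.*

**Proof.** Let $C\subseteq R^k_+$ be convex and put $\theta=\delta/K$. If some $x\in C$ has $y\cdot x\ge1$ for all $y\in D_\theta$, then Proposition 6 and a union bound give alternative (i) of Definition 2.

Otherwise the minimax theorem gives $y\in D_\theta$ with $y\cdot x\le1$ on $C$. Put $\rho=1/(2k)$. Multiplying a random vector by $1-\rho$ multiplies the bound on its density by $(1-\rho)^{-k}\le2$. Hence $(1-\rho)y\in D_{\theta/2}$.

Apply Proposition 7 to this vector with $\varepsilon=\rho/7$, so that $p=O(k^5K/\delta^2)$. With probability at least $1-\delta$, the scaled MIR inequalities with $t\le T$ and $x\ge0$ imply $(1-\rho^2)\,y\cdot x\ge1$. No point of $C$ satisfies this inequality. ∎

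## 3 Finite-dimensional families and template inequalities

The template functions of order $n$ are exponentially many, so Theorem 8 says little about them. Their dimension, however, is less than $n$. In this section we show that dimension alone limits the strength of a sub-additive family, and that interpolation attains this limit at polynomial cost.

### 3.1 Points that satisfy all inequalities of a family

A sub-additive function $h$ is bounded. Indeed, some set $\{h\le s\}$ has measure greater than $1/2$, and every element of $G$ is a sum of two points of that set. Let $\bar h$ be the mean of $h$. Integrating $h(v)\le h(u)+h(v-u)$ over $u$ gives

$$0\le h(v)\le2\bar h\qquad\text{for all } v\in G. \tag{6}$$

Fix a family $\mathcal H$ of sub-additive functions of dimension at most $d$. Let $\phi_1,\phi_2,\dots$ be an orthonormal basis, in $L^2(\mu)$, of the span of the functions $h-\bar h$. There are at most $d$ basis functions, and each has mean zero. For $h\in\mathcal H$ we have

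$$h(v)=\bar h+\sum_l\alpha_l\phi_l(v),\qquad\sum_l\alpha_l^2=\|h-\bar h\|_2^2\le\bar h^2. \tag{7}$$

As the dimension is finite, the expansion holds for all $h\in\mathcal H$ outside one null set. Below we evaluate it at finitely many uniformly distributed points, which almost surely avoid that set.

If $h$ is small on the columns, then it is small on their short integer combinations. The next proposition shows that these combinations estimate $\bar h$ for all $h\in\mathcal H$ at once.

**Proposition 9** *Let $\nu$ be a finitely supported probability distribution on $Z^k_+\setminus\{0\}$ that gives mass at most $1/L$ to each ray from the origin. Let $\bar x$ be its mean, and let $0<\varepsilon<1$. With probability at least $1-d/(\varepsilon^2L)$, the point $2\bar x/(1-\varepsilon)$ satisfies all inequalities from $\mathcal H$.*

**Proof.** For integral $x\neq0$, the point $ax$ is uniform on $G$. If $x$ and $x'$ are linearly independent, the homomorphism $a\mapsto(ax,ax')$ maps $G^k$ onto $G^2$, so $ax$ and $ax'$ are independent.

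Put $\xi_l=\sum_x\nu(x)\phi_l(ax)$. Only pairs $x,x'$ on a common ray contribute to $E\xi_l^2$, and each contributes at most $\nu(x)\nu(x')$. Hence $E\xi_l^2\le1/L$, and $\sum_l\xi_l^2\le\varepsilon^2$ with the stated probability. On this event, sub-additivity and (7) give, for every $h\in\mathcal H$,

$$h(a)\cdot\bar x\ \ge\ \sum_x\nu(x)h(ax)\ =\ \bar h+\sum_l\alpha_l\xi_l\ \ge\ (1-\varepsilon)\bar h\ \ge\ \frac{1-\varepsilon}2\,h(b).\qquad ∎$$

This proposition does not apply to the multiples of a single column, since they all lie on one ray. For them we use sub-additivity in a second way.

**Proposition 10** *Fix $j$ and $0<\delta<1$. With probability at least $1-2\delta$, every $h\in\mathcal H$ satisfies $h(b)\le320\,(d/\delta)^2\,h(a_j)$.*

**Proof.** Let $J=\lceil4d/\delta\rceil\le5d/\delta$, and define $S\phi(v)=\frac1J\sum_{i=0}^{J-1}\phi(v+ia_j)$. For uniform $v$ independent of $a_j$, the points $v+ia_j$ are pairwise independent. Therefore $E\|S\phi_l\|_2^2=1/J$. By Markov's inequality, with probability at least $1-2\delta$,

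$$\sum_l\|S\phi_l\|_2^2\le\frac14\qquad\text{and}\qquad\sum_l\phi_l(a_j)^2\le\frac d\delta. \tag{8}$$

Assume (8), take $h\in\mathcal H$, and put $u=Sh-h$. This function has mean zero. By (6) and sub-additivity, $-2\bar h\le u\le Jh(a_j)$. Integrating $(Jh(a_j)-u)(u+2\bar h)\ge0$ gives $\|u\|_2^2\le2J\bar h\,h(a_j)$.

The first part of (8) implies $\|S(h-\bar h)\|_2\le\frac12\|h-\bar h\|_2$, and so $\|h-\bar h\|_2\le2\|u\|_2$. The second part of (8), together with (7), now gives

$$(\bar h-h(a_j))^2\le\frac d\delta\,\|h-\bar h\|_2^2\le40\Big(\frac d\delta\Big)^2\bar h\,h(a_j).$$

If $h(a_j)<\bar h/2$, this implies $\bar h\le160(d/\delta)^2h(a_j)$. Otherwise that bound is immediate. Finally, $h(b)\le2\bar h$. ∎

### 3.2 Matching a family by interpolation

For a positive cost vector $c$, define

$$Z_c(z)=|\{x\in Z^k_+:\ c\cdot x<z\}|.$$

Interpolation proves a bound close to $z$ once the grid is fine enough to separate $b$ from the corresponding points $ax$. The proof starts from the classical fact that value functions are sub-additive.

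**Proposition 11** *Let $c>0$, $z>0$ and $0<\varepsilon<1/2$. Put $M=\varepsilon n\min\{z,c_1,\dots,c_k\}$, and suppose that $M\|b\|\ge z$. With probability at least $1-2zZ_c(z)/M$, there is a non-negative combination $g$ of template functions of order $n$ such that*

$$g(a)\le(1+\varepsilon)c\qquad\text{and}\qquad g(b)\ge(1-\varepsilon)z.$$

*In particular, the template inequalities of order $n$ and $x\ge0$ then imply $c\cdot x\ge(1-2\varepsilon)z$. The function $g$ can be chosen with $0\le g\le z$, and with a common value at all but at most $2Z_c(z/2)(1+nz/M)$ of the points $i/n$.*

**Proof.** On $R/Z$ define

$$\pi(v)=\min\Big\{z,\ \min_{x\in Z^k_+}\big(c\cdot x+M\|v-ax\|\big)\Big\}.$$

This function is sub-additive and $M$-Lipschitz, with $\pi(0)=0$ and $\pi(a_j)\le c_j$. If $\pi(b)<z$, then $\|b-ax\|<z/M$ for some $x$ with $c\cdot x<z$. This is impossible for $x=0$, and it has probability at most $2z/M$ for each other $x$. So $\pi(b)=z$ with the stated probability, and we assume this from now on.

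Let $r/n$ be a grid point nearest to $b$. Write $\pi_i=\pi(i/n)$ and $\zeta=\pi_r$. Then $\zeta\ge z-M/(2n)>0$, so $r\not\equiv0 \pmod n$. As $\pi_i+\pi_{r-i}\ge\zeta$, we can define

$$g_i=\begin{cases}\pi_i&\text{if }\pi_i<\zeta/2,\\ \zeta-\pi_{r-i}&\text{if }\pi_{r-i}<\zeta/2,\\ \zeta/2&\text{otherwise.}\end{cases}$$

These numbers are non-negative, and they satisfy $g_0=0$, $g_i+g_{r-i}=\zeta$ and $\zeta-\pi_{r-i}\le g_i\le\pi_i$.

We claim that $g_i+g_j+g_l\ge\zeta$ whenever $i+j+l\equiv r$. This is clear if two of the three terms are at least $\zeta/2$. Otherwise we may assume that $g_i=\pi_i$ and $g_j=\pi_j$, and then $g_l\ge\zeta-\pi_{i+j}\ge\zeta-g_i-g_j$.

It follows that $g_i+g_j\ge g_{i+j}$, so the vector $(g_i/\zeta)$ satisfies (3). By Theorem 1, the linear interpolant $g$ of the $g_i$ is $\zeta$ times a convex combination of template functions of $P(n,r)$.

At both grid points next to $a_j$ we have $g\le\pi\le c_j+M/n$. Hence $g(a_j)\le(1+\varepsilon)c_j$. Also $g_{r\pm1}\ge\zeta-\pi_{\mp1}\ge\zeta-M/n$, which gives

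$$g(b)\ge\zeta-\frac M{2n}\ge z-\frac Mn\ge(1-\varepsilon)z.$$

Finally, $\pi_i<\zeta/2$ only if $i/n$ is within $z/(2M)$ of a point $ax$ with $c\cdot x<z/2$. There are at most $Z_c(z/2)(1+nz/M)$ such indices, and this proves the last assertion. ∎

**Theorem 12** *There is an absolute constant $A$ with the following property. Let $\mathcal H$ be a family of sub-additive functions on $G$ of dimension at most $d$, where $d\ge1$. Let $0<\delta\le1/2$, and let*

$$n\ \ge\ \frac{A}{\|b\|}\Big(\frac{kd}{\delta}\Big)^{15}.$$

*Then the template inequalities of order $n$ from the first row match $\mathcal H$ with error $\delta$.*

**Proof.** Put $L=\lceil18d/\delta\rceil$ and $B=\lceil5120(kd/\delta)^2\rceil$. Consider the distributions on $\{0,\dots,B\}^k\setminus\{0\}$ that give mass at most $1/L$ to each ray. Their means form a polytope $Q_0$, which may be empty. With $e_j$ denoting the unit vectors, define

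$$Q=conv\big(3Q_0\cup\{Be_1,\dots,Be_k\}\big)+R^k_+.$$

Each point of $Q$ is at least a convex combination of the $Be_j$ and at most one point of $3Q_0$. Apply Proposition 9 with $\varepsilon=1/3$ to the latter point, and Proposition 10 with $\delta/(4k)$ to each column. It follows that any given point of $Q$ satisfies all inequalities from $\mathcal H$ with probability at least $1-\delta$. So alternative (i) holds for every convex set $C$ that meets $Q$.

Suppose that $C\cap Q=\emptyset$. The polyhedron $Q$ lies in $R^k_+$, is closed upwards, and does not contain the origin. Hence $Q=\{x\ge0:c\cdot x\ge1\text{ for all }c\in\Gamma\}$ for some non-empty polytope $\Gamma\subseteq R^k_+$. The minimax theorem gives $c\in\Gamma$ with

$$c\cdot x\le1\ \text{ on } C,\qquad c\cdot x\ge1\ \text{ on } Q.$$

We next bound $Z_c(4/3)$. Since $Be_j\in Q$, we have $c_j\ge1/B$. Thus an integral $x\ge0$ with $c\cdot x<1/3$ has coordinate sum less than $B/3$. The non-zero vectors of this kind lie on fewer than $L$ rays. Otherwise the average of $L$ of them, from different rays, would be a point $\bar x\in Q_0$ with $c\cdot3\bar x<1$. Each ray contains fewer than $B/3$ of these vectors, so $Z_c(1/3)\le LB$.

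Now let $x\in Z_+^k$ have $c\cdot x<4/3$. Starting at 0, place $x_j$ intervals of length $c_j$, for each $j$, end to end, each open on the left and closed on the right. Remove the at most three intervals that contain $1/3$, $2/3$ or $1$. The others form four groups, possibly empty, each of total length less than $1/3$. Therefore

$$Z_c(4/3)\le(k+1)^3Z_c(1/3)^4\le(k+1)^3(LB)^4.$$

Apply Proposition 11 with $z=4/3$ and $\varepsilon=1/10$. Here $M\ge n/(10B)$. If $A$ is large enough, then $M\|b\|\ge z$, and the failure probability is $O(k^3L^4B^5/n)=O(k^{13}(d/\delta)^{14}/n)$, which is at most $\delta$. So with probability at least $1-\delta$, the template inequalities imply $c\cdot x\ge16/15$. No point of $C$ satisfies this inequality. ∎

The proof uses only the polyhedron $P(n,r)$ with $r$ nearest to $nb$. By Theorem 1, separating over its template inequalities is a linear program with $n$ variables and $O(n^2)$ constraints.

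## 4 Comparing the two classes

In this section $X=R^k_+$. Asymptotic statements about bounds hold with probability tending to one.

### 4.1 Growth of the bounds

Here $b$ is fixed. We first show that no family of subexponential size can replace interpolation.

**Proposition 13** *Let all costs equal 1, fix an integer $q\ge3$, and let $k\to\infty$. The template inequalities of order $k^q$ give a bound of at least $q-o(1)$. Any fixed family of $e^{o(k)}$ valid functions gives a bound of at most $2+o(1)$.*

**Proof.** We have $Z_c(q)\le(k+1)^{q-1}$, so the first claim is Proposition 11 with $z=q$ and $\varepsilon=k^{-1/2}$.

For the second, fix $0<\varepsilon<1/2$. Lemma 4 and the estimate $Ee^{-\lambda U_1}\le e^{-\lambda/2+\lambda^2/24}$, with $\lambda=12\varepsilon$, give

$$\mathcal P\Big(\sum_jh(a_j)<(1/2-\varepsilon)k\Big)\le e^{-6\varepsilon^2k}.$$

By a union bound, the point with all coordinates equal to $1/((1/2-\varepsilon)k)$ satisfies the whole family with probability tending to one. ∎

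From now on, let $c_1,c_2,\dots$ be a fixed positive sequence with $c_j/j\to1$. After rescaling, this is how the smallest of many independent costs behave when their density is continuous and positive at zero. Define

$$\kappa=2\left(\int_0^\infty\Big(\frac1\lambda-\frac1{e^\lambda-1}\Big)^2d\lambda\right)^{-1}\approx2.63,\qquad\sigma=\frac3{2\pi^2}.$$

**Theorem 14** *Let $c_j/j\to1$. In each part, let the parameter $K$, $n$ or $d$ tend to infinity, and let $k$ be at least the square of its logarithm.*

*(i) Any fixed family of $K$ valid functions gives a bound of at most $(\kappa+o(1))\log K$. The scaled MIR inequalities with $t\le K$ give $(\kappa+o(1))\log K$.*

*(ii) The template inequalities of order $n$ give $(\sigma+o(1))\log^2n$.*

*(iii) Any fixed sub-additive family of dimension at most $d$ gives a bound of at most $(2\sigma+o(1))\log^2d$. Some such family on one row gives $(2\sigma+o(1))\log^2d$.*

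**Proof.** Throughout, $\varepsilon>0$ is an arbitrarily small constant.

*Part (i).* We use the large deviation rate of the uniform distribution, which plays a similar role in [12]. For $0<y<1/2$, let $\lambda(y)>0$ solve $y=1/\lambda-1/(e^\lambda-1)$. For $y\ge1/2$, let $\lambda(y)=0$. Put

$$I(y)=-\lambda(y)y-\log Ee^{-\lambda(y)U_1}.$$

Let $w_y$ be the density on $[0,1]$ proportional to $e^{-\lambda(y)u}$. Its mean is $\min\{y,1/2\}$. Under $w_y$, the variable $\log w_y$ has mean $I(y)$. Its variance is $1-\lambda^2e^\lambda/(e^\lambda-1)^2\le1$ when $\lambda=\lambda(y)>0$, and zero otherwise.

We have $I'(y)=-\lambda(y)\ge-1/y$. So $I$ is non-increasing, vanishes for $y\ge1/2$, and is at most $\log(1/(2y))$ for $y<1/2$. Two integrations by parts give $\int_0^{1/2}I=\int_0^{1/2}y\lambda(y)\,dy=1/\kappa$. Comparing the sum with the integral gives

$$\sum_jI(c_j/z)=(1+o(1))\,z/\kappa\qquad(z\to\infty). \tag{9}$$

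For the upper bound, take $z=(1+\varepsilon)\kappa\log K$ and $\lambda_j=\lambda(c_j/z)$. The point $x=z\lambda/(c\cdot\lambda)$ has cost $z$. By Lemma 4 and (9), each valid $h$ satisfies

$$\mathcal P(h(a)\cdot x<1)\le e^{c\cdot\lambda/z}\,Ee^{-U\cdot\lambda}=e^{-\sum_jI(c_j/z)}=K^{-1-\varepsilon+o(1)}.$$

A union bound over the family proves the first claim.

For the lower bound, take $z=(1-\varepsilon)\kappa\log K$. Columns with $c_j\ge z$ have $f^{t,b}(a_j)\le c_j/z$ for all $t$, so we consider only the other $k'=\Theta(\log K)$ columns. Let $w$ be the product of their densities $w_{c_j/z}$. By Chebyshev's inequality, the set where

$$\log w\le\sum_jI(c_j/z)+(k')^{2/3}$$

has mass $1-o(1)$ under $w$. Restrict $w$ to this set and normalize. The mean of the resulting density is a vector $y\in D_\theta$ with $\theta=K^{-1+\varepsilon+o(1)}$ and $y\le(1+o(1))c/z$.

Apply Proposition 7 to these $k'$ columns, with both its $\varepsilon$ and its $\delta$ equal to $1/\log K$. The multipliers used are at most $K^{1-\varepsilon+o(1)}\le K$, and the resulting inequality implies $c\cdot x\ge(1-o(1))z$.

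*Part (ii).* Let $W(z)=\{x\in Z^k_+:x_1=1,\ c\cdot x<z\}$. By the theorem of Hardy and Ramanujan [18], the number of partitions of an integer $s$ is $\exp((1+o(1))\sqrt{s/\sigma})$. All but finitely many $c_j$ lie between $(1-\varepsilon)j$ and $(1+\varepsilon)j$, and finitely many columns affect our counts only by a factor polynomial in $z$. Hence

$$\log Z_c(z)\sim\log|W(z)|\sim\sqrt{z/\sigma}. \tag{10}$$

The assumption on $k$ ensures that all columns of cost less than $z$ are present, for every $z$ used below.

With $z=(1-\varepsilon)\sigma\log^2n$ we have $zZ_c(z)=o(n)$. Proposition 11 then gives the lower bound.

For the upper bound take $z=(1+\varepsilon)\sigma\log^2n$. Choose a grid interval containing $b$, and let $v^*$ be an endpoint of it at distance at least $1/(2n)$ from $b$. Let $\Lambda$ be the arc of length $1/(n\log n)$ that starts at $b$ and runs towards $v^*$. Every template function $h$ of order $n$ is linear and non-negative between $b$ and $v^*$. Therefore $h\ge(1-2/\log n)h(b)$ on $\Lambda$.

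The points $ax$, $x\in W(z)$, are uniform and pairwise independent. By (10), the expected number of them in $\Lambda$ tends to infinity. By Chebyshev's inequality, with probability tending to one some $ax$ lies in $\Lambda$. Since $h(a)\cdot x\ge h(ax)$, the point $x/(1-2/\log n)$ then satisfies every template inequality of order $n$.

*Part (iii).* For the upper bound, apply Proposition 9 to the uniform distribution on $W(z)$, with $z=(1+\varepsilon)\sigma\log^2d$. Its points lie on different rays, and $|W(z)|/d\to\infty$ by (10). The resulting point costs less than $2z/(1-\varepsilon)$.

For the lower bound we use a theorem of Garnaev and Gluskin [14]. For $2\le d\le n$, there is a subspace of $R^n$ of dimension at most $d-1$ whose distance in the maximum norm from every $u\in R^n$ is $O(\|u\|_2\sqrt{(\log n)/d})$. Take $n=d^2$. Let $V$ be spanned by the constant function and the linear interpolants of the vectors in this subspace. Let $\mathcal H$ consist of the non-negative sub-additive functions in $V$.

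Put $z=2(1-\varepsilon)\sigma\log^2d$. By (10), $zZ_c(z)=o(n)$, so Proposition 11 supplies a function $g$. After subtracting a constant, its vector of grid values has at most $d^{\sqrt{1-\varepsilon}+o(1)}$ non-zero entries, each of absolute value at most $z$. Hence some $\tilde g\in V$ satisfies $|\tilde g-g|\le\rho$ everywhere, with $\rho=o(1)$.

The function $h=\tilde g+3\rho$ satisfies $g+2\rho\le h\le g+4\rho$. So it is non-negative, and

$$h(u)+h(v)\ge g(u+v)+4\rho\ge h(u+v).$$

Thus $h\in\mathcal H$. It has $h(a)\le(1+\varepsilon+o(1))c$ and $h(b)\ge(1-\varepsilon)z$, which proves the claim. ∎

For these costs, then, interpolation is within a factor $2+o(1)$ of every sub-additive family of the same dimension, and the factor 2 cannot be improved.

### 4.2 Rational rows

Let $N$ be prime and let $G_N=\frac1NZ/Z$. A *random row with denominator $N$* has independent uniform coefficients $a_j\in G_N$ and a given right-hand side $b\in G_N\setminus\{0\}$. Competing functions now need only be valid, or sub-additive, on $G_N$. In the terminology of [9], $P(N,Nb)$ is the canonical master polyhedron of the row.

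**Proposition 15** *For a random row with denominator $N$, Theorem 8 holds with error $2\delta$ if $N\ge2kT^3/\delta$, and Theorem 12 holds with error $2\delta$ if $N\ge n$.*

**Proof.** Let $F(s)$ be the fraction of non-zero $v\in G_N$ with $h(v)<s$. If $\sum_is_i\le1$, then the sum of the sets $B_i=\{0\}\cup\{h<s_i\}$ does not contain $b$. The Cauchy–Davenport inequality $|B_1+B_2|\ge\min\{N,|B_1|+|B_2|-1\}$ then gives $\sum_i(|B_i|-1)\le N-2$. This proves (4). So Lemma 4 and Proposition 6 hold conditionally on the coefficients in the support of $x$ being non-zero. That condition fails with probability at most $k/N\le\delta$.

The event used in Proposition 7 depends only on the cells containing the $U^t$. Generate the rational row by rounding a real row down to $G_N$. As $v$ goes round the circle, $f^{t,b}(v)$ passes from one of the $\ell$ intervals to another at no more than $2t\ell\le2T^2$ points. Hence rounding changes some cell with probability at most $2kT^3/N\le\delta$. This proves the first claim.

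For the second, we may take $A$ large enough that $N\ge n>B^2$. Linearly independent vectors in $\{0,\dots,B\}^k$ then remain independent modulo $N$, because their $2\times2$ minors are at most $B^2$ in absolute value. Also $J\le N$. So the proofs of Propositions 9 and 10 apply as written, with $\mu$ uniform on $G_N$.

In Proposition 11, the vectors counted by $Z_c(z)$ have entries less than $N$, so $ax$ is uniform on $G_N$ for $x\ne0$. The probability $2z/M$ becomes at most $2z/M+1/N\le3z/M$, since $M\le nz$. The rest of the proof is unchanged. ∎

The linear relaxation of $\min\{c\cdot x:x\in Y\}$ has value zero. So the ratio of a bound to the integer optimum is the fraction of the integrality gap that it closes.

**Theorem 16** *Let $c_j/j\to1$. Consider random rows with prime denominator $N\to\infty$, with $k\ge\log^2N$ and $\|b\|$ bounded away from zero.*

*(i) The integer optimum is $(\sigma+o(1))\log^2N$.*

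*(ii) Any fixed family of at most $N^2$ valid functions closes a fraction $O(1/\log N)$ of the gap. In particular, this holds for all scaled MIR and scaled two-step MIR facets of $P(N,Nb)$ taken together.*

*(iii) For fixed $0<\gamma<1$, the template inequalities of order $n=\lceil N^\gamma\rceil$ close a fraction $\gamma^2+o(1)$ of the gap.*

**Proof.** All integral vectors considered below have entries $O(\log^2N)$. Thus $ax$ is uniform on $G_N$ for $x\ne0$, and the points $ax$, $x\in W(z)$, are pairwise independent.

(i) For $z=(1-\varepsilon)\sigma\log^2N$, a solution of cost less than $z$ exists with probability at most $Z_c(z)/N$, which tends to zero by (10). For $z=(1+\varepsilon)\sigma\log^2N$, the expected number of solutions in $W(z)$ tends to infinity, and Chebyshev's inequality applies.

(ii) Use the point $x$ from the upper bound in Theorem 14(i), with $K=N^2$. Its support has size $O(\log N)$, so with probability tending to one the corresponding coefficients are non-zero. The form of Lemma 4 proved in Proposition 15 then bounds the value by $(2\kappa+o(1))\log N$. The MIR based facets in [9] are indexed by at most two integer parameters in $\{1,\dots,N-1\}$, so there are at most $N^2$ of them.

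(iii) Repeat the proof of Theorem 14(ii). As in Proposition 15, the failure probability in Proposition 11 grows by a factor of at most $3/2$. The arc $\Lambda$ contains at least $N/(2n\log n)$ points of $G_N$ for large $N$, so the upper bound also carries over. The resulting bound is $(\sigma\gamma^2+o(1))\log^2N$. ∎

## 5 Concluding Remarks

On uniformly random pure integer rows, which class of cuts is best depends on the resource that is limited. If it is the number of functions, then scaled MIR inequalities match every competitor with nearly linear overhead in that number and polynomial overhead in $k$. If it is the dimension of a sub-additive family, then interpolation matches every competitor with polynomial overhead. In both cases one row suffices. We have not tried to optimize the exponents in Theorems 8 and 12.

These results compare bounds for an objective and side constraints that do not depend on the columns. They do not assert coefficient-wise dominance, and they do not cover continuous variables or structured tableaus. The advantage of interpolation is also asymptotic: with $K=n$, the leading terms in parts (i) and (ii) of Theorem 14 cross only when $\log n$ is about 17. So they make no prediction for the small groups used in computational studies.

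Our limit on finite-dimensional families relies on sub-additivity. It remains open whether interpolation of polynomial order also matches every polytope of valid functions that has a small extended formulation, when the functions need not be sub-additive.
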